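\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{\theta^*}
\newcommand{\br}{\bar r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limit Theorems for Averaged Stochastic Gradient Descent\\ in Logistic Regression with Infinite-Variance Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider logistic regression in dimension $d\ge2$ with covariates whose density is regularly varying with tail index $\alpha\in(1,2)$. The stochastic gradient has infinite variance at almost every parameter, but finite variance at the true one. We determine which of the two governs stochastic gradient descent with step size $cn^{-\rho}$. The final iterate is asymptotically Gaussian for every $\rho\in(0,1)$. The Polyak--Ruppert average, in the classical range $\rho\in(1/2,1)$, has three phases. It is Gaussian and efficient when $\rho>2-\alpha$. It has a symmetric $\alpha$-stable limit, supported on a hyperplane, when $2/(2\alpha+1)<\rho<2-\alpha$. It has an $\alpha/2$-stable limit, described by the gradient flow of the perceptron loss, when $\rho<2/(2\alpha+1)$. In the last phase the average can converge polynomially more slowly than the final iterate. The exponent $2/(2\alpha+1)$ is also the exact threshold for almost sure convergence of the iterates.
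\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{RM} with averaging of the iterates \cite{Ru,PJ} is a standard way to fit a logistic regression in one pass over the data. We first recall the setting. Let $(X_k,Y_k)$ be independent copies of $(X,Y)\in\R^d\times\{0,1\}$, where
\[
\PP(Y=1\mid X)=\sigma(\ts\cdot X),\qquad \sigma(s)=\frac1{1+e^{-s}}.
\]
The true parameter $\ts$ minimizes $\ell(\theta)=\E[\log(1+e^{\theta\cdot X})-Y\theta\cdot X]$. Starting from a deterministic $\theta_1$, the algorithm computes
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k+\eta_k\big(Y_k-\sigma(\theta_k\cdot X_k)\big)X_k,\qquad
\eta_k=ck^{-\rho},\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k,
\end{equation}
with $c>0$. For bounded nondegenerate covariates and $\rho\in(1/2,1)$, the classical theory \cite{PJ,Pe} gives
\begin{equation}\label{classical}
\eta_n^{-1/2}(\theta_n-\ts)\Rightarrow\mathcal N(0,\tfrac12I),\qquad
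\sqrt n(\bar\theta_n-\ts)\Rightarrow\mathcal N(0,H^{-1}),
\end{equation}
where $H=\E[\sigma'(\ts\cdot X)XX^\top]$ is the Fisher information.

Blanchet, Mijatovi\'c and Yang \cite{BMY} proved stable limit theorems for SGD when the stochastic gradient is regularly varying with index $\alpha\in(1,2)$. Their example of parameter-dependent noise is logistic regression with regularly varying covariates \cite[Section 5.2]{BMY}. They show that the large gradients at $\theta$ come from the wedge on which $\theta\cdot x$ and $\ts\cdot x$ have opposite signs, and they note that this wedge degenerates at $\theta=\ts$. For $d=1$ it is empty on a whole neighbourhood of $\ts$, and they observe that the limit is then Gaussian.

For $d\ge2$ the wedge is thin but not empty. With Student covariates, for instance, the gradient has infinite variance unless $\theta$ is a positive multiple of $\ts$, while its variance at $\ts$ is finite. The intensity of the heavy tail is thus set by the algorithm's own error. This raises a question: \emph{does a heavy tail that vanishes at the optimum leave a trace in the limit theorems?}

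We show that it leaves none in the limit law of the final iterate, but that it can determine the limit law of the average. The first limit in \eqref{classical} always holds. For $\rho\in(1/2,1)$ the average behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Step exponent & Order of $\bar\theta_n-\ts$ & Limit law\\
\hline
$\rho>2-\alpha$ & $n^{-1/2}$ & $\mathcal N(0,H^{-1})$\\
$\rho=2-\alpha$ & $n^{-1/2}$ & Gaussian plus independent $\alpha$-stable\\
$\frac2{2\alpha+1}<\rho<2-\alpha$ & $n^{-1+(2-\rho)/(2\alpha)}$ & symmetric $\alpha$-stable\\
$\rho<\frac2{2\alpha+1}$ & $n^{-1-\rho+(2-\rho)/\alpha}$ & $\alpha/2$-stable\\
\hline
\end{tabular}
\end{center}
All four rows occur when $\alpha<3/2$. Only the first occurs when $\alpha\ge3/2$.

\paragraph*{Related literature on SGD and averaging with infinite variance}
Stable limits for stochastic approximation go back to Krasulina \cite{Kr}. Stable limits for the average were proved by Wang et al.\ \cite{Wa}, by Blanchet, Glynn and Yang \cite{BGY}, and, with mini-batches, by G{\l}owacki, Kulik and Soulier \cite{GKS}. In these results the heavy tail is already present at the optimum. The theorem of \cite{BGY}, for example, assumes a uniformly Lipschitz stochastic gradient that is regularly varying at $\ts$, requires $\rho>1/\alpha$, and gives a rate and a limit that do not depend on $\rho$. The logistic model appears there in the experiments. In our setting neither assumption on the gradient holds.

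Li, Lei, Wei and Wu \cite{LLWW} obtain tail laws for the final iterate with constant step size. They allow the noise to have fewer moments away from the optimum, but their tail law is still determined by the noise at the optimum. Li and Wu \cite{LW} prove Gaussian limits for least-squares SGD without stationary moments, assuming a finite second moment of the design. Khodadadian and Zubeldia \cite{KZ} show that averaging can worsen concentration under multiplicative noise. Nguyen et al.\ \cite{Ng} prove almost sure convergence when the noise has a $p$-th moment and $\sum\eta_k^p<\infty$; here that condition reads $\rho>1/\alpha$. We know of no earlier result in which the final iterate of SGD has a Gaussian limit while its average has a non-Gaussian stable limit.

\paragraph*{Technique overview}
There are three difficulties. First, the loss grows only linearly, so the iterate recovers slowly from a large jump. We prove a moment bound at scale $\sqrt{\eta_n}$ using a regularized power of the error, as in \cite{LLWW}, capped at a time-dependent level, in the spirit of subgeometric drift conditions \cite{DFG}.

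Second, the natural bound on the Taylor remainder of $\nabla\ell$ is $|\theta-\ts|^\alpha$. Summing this bound would prove the Gaussian limit only for $\rho>1/\alpha$, and would reach neither stable phase. We show that the remainder is odd up to quadratic terms, and cancel its odd part with the solution of an Ornstein--Uhlenbeck Poisson equation. Correctors of this kind are classical \cite{BMP,Ba}.

Third, for small $\rho$ the average is dominated by long excursions, on which no linearization is valid. An excursion of height $J$ has area of order $J^2$, which halves the tail index. The same effect is known for the area under the workload of a heavy-tailed queue \cite{BBP}.

Section~\ref{sec:pre} gives the assumption and the objects that describe the limits. Sections~\ref{sec:final} and~\ref{sec:avg} state the theorems, Section~\ref{sec:app} draws two consequences, and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:concl} lists what remains open.

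\paragraph*{Notations}
We write $|\cdot|$ for Euclidean and operator norms, $[z]=|z|\wedge1$, $a_\pm=\max(\pm a,0)$, and $\Rightarrow$ for weak convergence. Let $\F_k$ be generated by $(X_j,Y_j)_{j<k}$, and let $\E_k$ and $\PP_k$ denote conditioning on $\F_k$. Constants $C$ may change from line to line. They may depend on the model, on $c,\rho,\theta_1$, and on fixed exponents and test functions.

\section{Preliminaries}\label{sec:pre}
We use no ridge penalty, since with the penalty of \cite{BMY} the true parameter would not be the minimizer. The following assumption is in force throughout.

\begin{assumption}[Regularly varying density]\label{A}
We have $d\ge2$, $\ts\ne0$ and $\alpha\in(1,2)$. The vector $X$ has a $C^1$ density $f$ such that
\[
f(x)\le C(1+|x|)^{-d-\alpha},\qquad |\nabla f(x)|\le C(1+|x|)^{-d-\alpha-1},
\]
and $f_\infty(x):=\lim_{t\to\infty}t^{d+\alpha}f(tx)$ exists and is positive for every $x\neq0$.
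\end{assumption}

By the gradient bound, the convergence is locally uniform on $\R^d\setminus\{0\}$ and $f_\infty$ is continuous. No symmetry is assumed. Multivariate Student laws with $\alpha$ degrees of freedom qualify, with any location and any nonsingular scale matrix.

If $\theta\neq0$ is not a positive multiple of $\ts$, then $\{x:\ts\cdot x>0>\theta\cdot x\}$ is a nonempty open cone. For $X$ in this cone, the stochastic gradient has norm at least $|X|/2$ with conditional probability at least $1/2$. Its variance is therefore infinite. On the other hand, its covariance at $\ts$ is $H$, which is finite and positive definite by Lemma~\ref{L:tail}.

\begin{defn}[Boundary measure]
Let $\Pi=\{v:\ts\cdot v=0\}$ be the decision hyperplane, with Lebesgue measure $dv$. On $\Pi\setminus\{0\}$ define
\[
\Lambda(dv)=\frac{|v|\,\big(f_\infty(v)+f_\infty(-v)\big)}{2\sqrt\pi\,|\ts|}\,dv .
\]
\end{defn}
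This is a symmetric L\'evy measure, and $\Lambda(sA)=s^{-\alpha}\Lambda(A)$ for $s>0$.

\begin{defn}[Perceptron flow]
Let $\ell_\infty(z)=\E[(z\cdot X)_+-Yz\cdot X]$ be the perceptron loss. Let $\Psi_t(v)$ solve $\dot\Psi_t=-\nabla\ell_\infty(\Psi_t)$, $\Psi_0=v$, until it reaches $0$, and stay at $0$ afterwards. Its area is
\[
F(v)=\int_0^\infty\Psi_t(v)\,dt\in\R^d.
\]
\end{defn}
The function $\ell_\infty$ is convex, Lipschitz and positively homogeneous. Away from $0$ it is positive and $C^1$. Hence $z\cdot\nabla\ell_\infty(z)=\ell_\infty(z)\ge c_*|z|$ for some $c_*>0$. The flow exists by Peano's theorem, and by convexity it is unique and $1$-Lipschitz in $v$. Its norm decreases at speed at least $c_*$, so it reaches $0$ by time $|v|/c_*$. Therefore $F$ is continuous, and $\Psi_{st}(sv)=s\Psi_t(v)$ gives $F(sv)=s^2F(v)$ for $s>0$.

Finally, put
\[
\rho_*=\frac2{2\alpha+1},\qquad a_n=(n\sqrt{\eta_n})^{1/\alpha},\qquad J_n=\eta_na_n=(n\eta_n^{\alpha+1/2})^{1/\alpha}.
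\]
As we shall see, when $\rho\le2-\alpha$ the largest gradient between times $n/2$ and $n$ has order $a_n$, and the largest jump has order $J_n$. The sequence $J_n$ is a constant times a power of $n$. It tends to $0$ if $\rho>\rho_*$ and to $\infty$ if $\rho<\rho_*$.

\section{Final iterate}\label{sec:final}
\begin{theorem}\label{T1}
Under Assumption~\ref{A}, for every $\rho\in(0,1)$,
\[
\eta_n^{-1/2}(\theta_n-\ts)\Rightarrow\mathcal N(0,\tfrac12I).
\]
If $\rho>\rho_*$, then $\theta_n\to\ts$ almost surely. If $\rho\le\rho_*$, then $\limsup_n|\theta_n|=\infty$ almost surely.
\end{theorem}
Thus the error has order $\eta_n^{1/2}$, which is smaller than the stable scale $\eta_n^{1-1/\alpha}$ of \cite{BMY}. Almost sure convergence holds exactly when $\sum\eta_k^{\alpha+1/2}<\infty$. The extra $1/2$ in the exponent comes from the width $\sqrt{\eta_k}$ of the wedge.

\section{Averaged iterate}\label{sec:avg}
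Define random vectors $S$ and $S'$ in $\R^d$ by
\begin{align*}
\E e^{iu\cdot S}&=\exp\Big(\frac1{1-\rho/2}\int_\Pi\big(\cos(u\cdot v)-1\big)\Lambda(dv)\Big),\\
\E e^{iu\cdot S'}&=\exp\Big(\frac1{1-\rho(1+\alpha)/2}\int_\Pi\big(e^{iu\cdot F(v)}-1\big)\Lambda(dv)\Big),
\end{align*}
where the second is used only for $\rho<\rho_*$. The next theorem is our main result.

\begin{theorem}\label{T2}
Under Assumption~\ref{A}, let $\rho\in(1/2,1)$, and let $N\sim\mathcal N(0,H^{-1})$ be independent of $S$.
\begin{itemize}
\item[(a)] If $\rho>2-\alpha$, then $\sqrt n(\bar\theta_n-\ts)\Rightarrow N$.
\item[(b)] If $\rho=2-\alpha$, then $\sqrt n(\bar\theta_n-\ts)\Rightarrow N+c^{1/(2\alpha)}H^{-1}S$.
\item[(c)] If $\rho_*<\rho<2-\alpha$, then $\dfrac n{a_n}(\bar\theta_n-\ts)\Rightarrow H^{-1}S$.
\item[(d)] If $\rho<\rho_*$, then $\dfrac n{\eta_na_n^2}(\bar\theta_n-\ts)\Rightarrow S'$.
\end{itemize}
\end{theorem}
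If $\alpha<3/2$, then $1/2<\rho_*<2-\alpha$. If $\alpha\ge3/2$, both thresholds are at most $1/2$. In particular $\rho>\rho_*$ in cases (a)--(c). The only value of $\rho\in(1/2,1)$ that the theorem leaves out is $\rho=\rho_*$, for $\alpha<3/2$. The following proposition shows that all the rates are exact.

\begin{proposition}\label{P}
The vector $S$ is symmetric $\alpha$-stable, and its support spans $\Pi$. The vector $S'$ is strictly $\alpha/2$-stable and is not almost surely constant.
\end{proposition}

\section{Applications}\label{sec:app}
\subsection{Choice of the Step Size}
In the classical theory, the choice of $\rho\in(1/2,1)$ has no first-order effect on the average, and the average always converges faster than the final iterate. Both statements fail here. The common choice $\rho=2/3$, for example, is efficient only when $\alpha>4/3$.

\begin{corollary}
If $\alpha<6/5$ and $\frac12<\rho<\frac{2(2-\alpha)}{2+\alpha}$, then the scale of $\bar\theta_n-\ts$ exceeds that of $\theta_n-\ts$ by a positive power of $n$.
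\end{corollary}
Indeed, such $\rho$ are smaller than $\rho_*$, and the upper bound on $\rho$ is equivalent to $1+\rho-(2-\rho)/\alpha<\rho/2$.

\subsection{Rotation-Invariant Covariates}
Suppose that $f$ is radial. Then $H$ acts on $\Pi$ as a scalar, so the limit in (c) is isotropic in $\Pi$. To first order, the error tilts the decision boundary and leaves the length of the parameter unchanged.

In case (d) the error is one-sided. For $z\in\Pi\setminus\{0\}$, reflection in $\Pi$ gives
\[
-\ts\cdot\nabla\ell_\infty(z)=\E[\sigma(\ts\cdot X)\,\ts\cdot X]>0 .
\]
So the flow started in $\Pi\setminus\{0\}$ enters $\{\ts\cdot z>0\}$ and stays there until it reaches $0$. Thus $\ts\cdot F(v)>0$ on $\Pi\setminus\{0\}$, and $\ts\cdot S'>0$ almost surely. Consequently $\PP(\ts\cdot\bar\theta_n>|\ts|^2)\to1$: the average overestimates the strength of the signal.

\section{Proofs}\label{sec:proof}
\subsection{Proof Sketch for Theorem~\ref{T2}}
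\paragraph*{Step 1: Intuition}
At distance $r$ from $\ts$, the gradient exceeds $t$ with probability about $t^{-1-\alpha}+rt^{-\alpha}$. Since $r\approx\sqrt{\eta_n}$, the sum of $n$ noise terms has a Gaussian part of size $\sqrt n$ and a stable part of size $a_n$. These balance at $\rho=2-\alpha$. The final iterate remembers only about $1/\eta_n$ steps, and over so few steps the Gaussian part always dominates.

\paragraph*{Step 2: Reduction to a martingale}
A corrector replaces the sum of the errors near $\ts$ by a martingale. Its jump intensity depends on the current error. Averaging this intensity over the Gaussian law of Theorem~\ref{T1} produces $\Lambda$.

\paragraph*{Step 3: Excursions}
If $J_n\to\infty$, a jump $J_nv$ at time $k$ adds about $J_n^2F(v)/\eta_k$ to the sum of the errors. These contributions dominate the martingale.

\subsection{Auxiliary Lemmas}
Put $\kappa=|\ts|/2$, $\beta=2\alpha-1>\alpha$ and $m(s)=s\wedge s^2$. Fix $p\in(1,\frac{1+\alpha}2)$. For $z\in\R^d$ let
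\[
\delta_z=\sigma((\ts+z)\cdot X)-\sigma(\ts\cdot X),\quad \xi=(Y-\sigma(\ts\cdot X))X,\quad G(z)=\xi-\delta_zX,
\]
and let $h(z)=\E[\delta_zX]=-\E G(z)=\nabla\ell(\ts+z)$. Note that $|G(z)|\le|X|$. With $\Delta_k=\theta_k-\ts$, the recursion \eqref{sgd} reads $\Delta_{k+1}=\Delta_k+\eta_kG_k$. Here $G_k$ and $\xi_k$ denote $G(\Delta_k)$ and $\xi$ evaluated at $(X_k,Y_k)$.

Given $\eta$ and $z$, write $r=(\eta+|z|^2)^{1/2}$ and $\br=r\wedge1$. Write $r_k,\br_k$ for their values at $(\eta_k,\Delta_k)$. We fix $k_0\ge2$ so large that the estimates below for small $\eta$ apply to all $\eta_k$ with $k\ge k_0$.

\begin{lemma}[Standard facts]\label{L:std}\
\begin{itemize}
\item[(i)] (\cite{vBE} and Doob's inequality.) Martingale differences $d_k$ satisfy $\E\max_{j\le n}|\sum_{k\le j}d_k|^p\le C\sum_{k\le n}\E|d_k|^p$.
\item[(ii)] (\cite{RS}.) Let $V_k,A_k,B_k\ge0$ be adapted, with $\E_kV_{k+1}\le V_k-A_k+B_k$ and $\sum B_k<\infty$ a.s. Then a.s.\ $V_k$ converges and $\sum A_k<\infty$.
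\item[(iii)] (\cite{Ch}.) If $0\le x_{k+1}\le(1-c'\eta_k)x_k+C\eta_k^{1+s}$ for large $k$, with $c',s>0$ and $\rho<1$, then $x_k=O(\eta_k^s)$.
\item[(iv)] (\cite{Ja}.) Let $\zeta_{n,k}$ be real and $\F_{k+1}$-measurable, and put $c_{n,k}=\E_ke^{i\zeta_{n,k}}-1$. If $\sum_kc_{n,k}\to\psi\in\mathbb C$ and $\sum_k|c_{n,k}|^2\to0$ in probability, then $\E\exp(i\sum_k\zeta_{n,k})\to e^\psi$.
\item[(v)] Let $\zeta_{n,k}$ be integrable $\F_{k+1}$-measurable vectors. If $\sum_k\E_km(|\zeta_{n,k}|)\to0$ in probability, then $\sum_k(\zeta_{n,k}-\E_k\zeta_{n,k})\to0$ in probability.
\end{itemize}
\end{lemma}
For (v), stop before the predictable sum exceeds a small constant, split each term at $|\zeta_{n,k}|=1$, and bound the two parts in $L^2$ and $L^1$. We also use the converging together theorem \cite[Theorem 3.5]{Re} whenever a truncation parameter is removed after $n\to\infty$.

\begin{lemma}[Tails of the gradient]\label{L:tail}
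The matrix $H=\E\xi\xi^\top$ is finite and positive definite. For all $z\in\R^d$ and $t>0$,
\begin{align}
t\,\PP(|G(z)|>t)\le\E\big[|G(z)|;|G(z)|>t\big]&\le C(t^{-\alpha}+[z]t^{1-\alpha}),\label{tail}\\
\big|\E\big[G(z)G(z)^\top;|G(z)|\le t\big]-H\big|&\le C(t^{1-\alpha}+[z]t^{2-\alpha}),\label{cov}\\
\E|G(z)-\xi|^p&\le C[z]^p.\label{lip}
\end{align}
\end{lemma}
\begin{proof}
For $|\theta|\ge\kappa$, the integral of $e^{-s|\theta\cdot\omega|/2}$ over unit vectors $\omega$ is at most $C/(1+s)$. So for $g\ge0$, polar coordinates give
\begin{equation}\label{slab}
\int_{\R^d} e^{-|\theta\cdot x|/2}\,\frac{g(|x|)\,dx}{(1+|x|)^{d+\alpha}}\le C\int_0^\infty\frac{g(s)\,ds}{(1+s)^{2+\alpha}}.
\end{equation}
We have $|\sigma''(s)|\le\sigma'(s)\le e^{-|s|}$. Taking $g(s)=s^2$ shows that $H$ is finite. It is positive definite because $X$ has a density.

For $|z|\le\kappa$ we have $|\delta_z|\le|z||X|\int_0^1e^{-|(\ts+tz)\cdot X|}dt$, and for $|z|>\kappa$ we use $|\delta_z|\le1$. In both cases
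\begin{equation}\label{wedge}
\E\big[|\delta_z|\,g(|X|)\big]\le C[z]\int_0^\infty\frac{g(s)\,ds}{(1+s)^{1+\alpha}}.
\end{equation}
Since $\E[|G(z)|\mid X]\le(2\sigma'(\ts\cdot X)+|\delta_z|)|X|$, the bounds \eqref{slab} and \eqref{wedge} give
\[
\E\big[|G(z)|;|X|>t\big]\le C(t^{-\alpha}+[z]t^{1-\alpha}).
\]
This implies \eqref{tail}. Next, $\E[G(z)G(z)^\top\mid X]=(\sigma'(\ts\cdot X)+\delta_z^2)XX^\top$. So \eqref{slab} and \eqref{wedge} give \eqref{cov} with the event $\{|X|\le t\}$ in place of $\{|G(z)|\le t\}$. Changing the event costs at most $t\,\E[|G(z)|;|X|>t]$.

Finally, for $|z|\le1$ use $|\delta_zX|^p\le|z|^{p-1}|\delta_z||X|^{2p-1}$, the bound \eqref{wedge}, and $2p-1<\alpha$. For $|z|>1$ use $\E|X|^p<\infty$. This gives \eqref{lip}.
\end{proof}
If $\eta\le1$, then $\br\ge\sqrt\eta$, and \eqref{tail} becomes
\begin{equation}\label{tail2}
t\,\PP(|G(z)|>t)\le\E\big[|G(z)|;|G(z)|>t\big]\le C\br\,t^{1-\alpha}\qquad(t\ge\eta^{-1/2}).
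\end{equation}

\begin{lemma}[Mean field]\label{L:h}
On $\{|z|\le\kappa\}$ the function $h$ is $C^1$, its derivative is $(\alpha-1)$-H\"older, $\nabla h(0)=H$, and
\begin{equation}\label{even}
|h(z)+h(-z)|\le C|z|^2.
\end{equation}
On $\R^d$ we have $|h(z)|\le C[z]$ and $z\cdot h(z)\ge c_0m(|z|)$ for some $c_0>0$.
\end{lemma}
\begin{proof}
Use $|\sigma'(a)-\sigma'(b)|\le C(1\wedge|a-b|)(e^{-|a|}+e^{-|b|})$ and \eqref{slab}. For $|z|,|z'|\le\kappa$, they show that the values of $\E[\sigma'((\ts+z)\cdot X)XX^\top]$ at $z$ and $z'$ differ by at most
\[
C\int_0^\infty(1\wedge|z-z'|s)\,s^{-\alpha}ds\le C|z-z'|^{\alpha-1}.
\]
By Fubini's theorem this matrix is $\nabla h(z)$. The two global bounds follow because $h$ is bounded, $h(0)=0$, $H$ is positive definite, and $s\mapsto\omega\cdot h(s\omega)$ is nondecreasing for each $\omega$.

We turn to \eqref{even}. With $\theta=\ts+z$, the map $z\mapsto\nabla h(z)\theta=\E[\sigma'(\theta\cdot X)(\theta\cdot X)X]$ is Lipschitz on $\{|z|\le\kappa\}$. This follows from \eqref{slab} and $|(s\sigma'(s))'|\le Ce^{-|s|/2}$. Hence $|(\nabla h(z)-H)\ts|\le C|z|$. If $w$ is the projection of $z$ on $\Pi$, we get $h(z)=h(w)+H(z-w)+O(|z|^2)$. So it suffices to prove \eqref{even} for $z=w\in\Pi$.

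The function $\psi(s,a)=\sigma(s+a)+\sigma(s-a)-2\sigma(s)$ is odd in $s$. Let $x'$ be the reflection of $x$ in $\Pi$. Then
\[
h(w)+h(-w)=\frac12\int\psi(\ts\cdot x,w\cdot x)\big(xf(x)-x'f(x')\big)dx .
\]
Joining $x$ to $x'$ by an arc on the sphere of radius $|x|$ gives
\[
|xf(x)-x'f(x')|\le C|\ts\cdot x|(1+|x|)^{-d-\alpha}.
\]
Taylor's formula of first and of second order gives $|\psi(s,a)|\le m(|a|)\int_{-1}^1e^{-|s+ta|}dt$. Since $|s|\le|s+ta|+|a|$, it follows that
\[
|s\,\psi(s,a)|\le Ca^2\int_{-1}^1e^{-|s+ta|/2}dt.
\]
Now apply \eqref{slab} with $\theta=\ts+tw$ and $g(s)=s^2$.
\end{proof}

For $w\in\R^d$ define a measure on $\Pi\setminus\{0\}$ by
\[
\Lambda_w(dv)=|\ts|^{-1}(w\cdot v)_-\big(f_\infty(v)+f_\infty(-v)\big)dv.
\]
From now on $W\sim\mathcal N(0,\frac12I)$. Since $\E(W\cdot v)_-=|v|/(2\sqrt\pi)$, we have $\E\Lambda_W=\Lambda$.

\begin{lemma}[Thin wedge]\label{L:wedge}
Let $\varphi$ be continuous, with $|\varphi(y)|\le C|y|\one\{|y|>b\}$ for some $b>0$. If $\eps\to0$ and $\eps A\to\infty$, then
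\[
\eps^{-1}A^\alpha\,\E\varphi\big(G(\eps w)/A\big)\to\int\varphi\,d\Lambda_w
\]
locally uniformly in $w$. The limit is continuous in $w$.
\end{lemma}
\begin{proof}
Put $\tilde f(x)=f(x)+f(-x)$, $e=\ts/|\ts|$ and $\theta=\ts+\eps w$. Changing $x$ to $-x$ in the term with $Y=0$ gives
\[
\E\varphi(G(\eps w)/A)=\int\sigma(\ts\cdot x)\,\varphi\big(\sigma(-\theta\cdot x)x/A\big)\tilde f(x)\,dx .
\]
Substitute $x=Ay$ and $y=v+\eps se$, with $v\in\Pi$ and $s\in\R$. The normalized expectation becomes
\[
\int_\Pi\int_\R\sigma(A\eps|\ts|s)\;\varphi\Big(\sigma\big(-A\eps(|\ts|s+w\cdot y)\big)\,y\Big)\,A^{d+\alpha}\tilde f(Ay)\,ds\,dv .
\]
For almost every $(v,s)$ the integrand tends to $\one\{0<|\ts|s<-w\cdot v\}\varphi(v)(f_\infty(v)+f_\infty(-v))$. This remains true if $w$ varies along a convergent sequence. For $|w|\le M$, $\eps M\le\kappa$ and $A\eps\ge1$, the integrand is bounded by
\[
C(b\vee|v|)^{1-d-\alpha}\exp\big(-(\kappa|s|-M|v|)_+\big).
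\]
The integral of this bound in $s$ is $O((1+|v|)^{2-d-\alpha})$, which is integrable on $\Pi$ because $\alpha>1$. Dominated convergence gives both claims.
\end{proof}

\begin{lemma}[Drift]\label{L:drift}
Let $q>1$, $q\ne\alpha$. There are $c_1,C>0$ such that the following holds for all small $\eta$, uniformly in $z\in\R^d$ and $B\ge1$. With $G^B=G(z)\one\{\eta|G(z)|\le B\}$,
\[
\E\big(\eta+|z+\eta G^B|^2\big)^{q/2}\le r^q-c_1\eta\,r^{q-1}\br+C\eta^{1+q/2}+C\one\{q>\alpha\}\,\eta^\alpha\br B^{q-\alpha}.
\]
If $q<\alpha$, one may take $B=\infty$.
\end{lemma}
\begin{proof}
Let $V(z)=(\eta+|z|^2)^{q/2}$. Then
\[
V(z+y)\le r^q+qr^{q-2}z\cdot y+Cr^{q-2}|y|^2\one\{|y|\le r\}+C|y|^q\one\{|y|>r\}.
\]
For $|y|\le r/2$ this is Taylor's formula, and for $|y|>r/2$ every term is $O(|y|^q)$. Take $y=\eta G^B$. Lemma~\ref{L:h}, the bound \eqref{tail2} and the inequality $m(|z|)\ge r\br-\eta$ give
\[
z\cdot\E G^B\le-c_0r\br+c_0\eta+Cr\br\eta^{\alpha-1}.
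\]
Since $r/\eta\ge\eta^{-1/2}$, the bounds \eqref{cov} and \eqref{tail2} give
\begin{align*}
r^{q-2}\E[|y|^2;|y|\le r]&\le C\eta^2r^{q-2}+C\eta^\alpha\br r^{q-\alpha},\\
\E[|y|^q;|y|>r]&\le C\eta^\alpha\br\big(r^{q-\alpha}+\one\{q>\alpha\}B^{q-\alpha}\big).
\end{align*}
The terms $\eta^\alpha\br r^{q-1}$ and $\eta^\alpha\br r^{q-\alpha}$ are at most $\eta^{(\alpha-1)/2}\cdot\eta r^{q-1}\br$, so the negative term absorbs them. It also absorbs $C\eta^2r^{q-2}$ when $r\br\ge M\eta$, for a large constant $M$. Otherwise $\eta\le r^2\le M\eta$, and then $\eta^2r^{q-2}\le C\eta^{1+q/2}$.
\end{proof}

\begin{lemma}[Moment bound]\label{L:mom}
Let $\rho\in(0,1)$. There are stopping times $\tau_K$, with $\PP(\tau_K<\infty)\to0$ as $K\to\infty$, such that
\begin{equation}\label{mom}
\E[\br_n^s;\tau_K>n]\le C_K\eta_n^{s/2}\qquad(0<s\le\beta,\ n\ge1).
\end{equation}
If $\rho\le\rho_*$, one can take $\tau_K=\infty$. If $\rho>\rho_*$, then $\Delta_n\to0$ almost surely.
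\end{lemma}
\begin{proof}
By H\"older's inequality it suffices to treat $s=\beta$. Note that $1+\beta/2=\alpha+1/2$, and that $\E r_{k_0}^s<\infty$ for $s<\alpha$.

\emph{Case $\rho>\rho_*$.} Use Lemma~\ref{L:drift} with $q=p$ and $B=\infty$, the concavity of $t^{1/p}$, and $r_k\ge\sqrt{\eta_k}$. This gives
\[
\E_kr_{k+1}\le r_k-(c_1/p)\eta_k\br_k+C\eta_k^{3/2}.
\]
Multiply by the decreasing sequence $\eta_k^{\alpha-1}$ and sum. Since $\sum\eta_k^{\alpha+1/2}<\infty$, we get $\sum\eta_k^\alpha\E\br_k<\infty$. By \eqref{tail2} and the Borel--Cantelli lemma, $\eta_k|G_k|\le1$ for all large $k$, almost surely.

Fix $j\ge k_0$ and let $V_k=r_k^\beta\one\{\eta_i|G_i|\le1\text{ for }j\le i<k\}$. Apply Lemma~\ref{L:drift} with $q=\beta$, $B=1$, and then Lemma~\ref{L:std}(ii). On the event that $\eta_i|G_i|\le1$ for all $i\ge j$, the sequence $r_k$ converges and $\sum\eta_kr_k^{\beta-1}\br_k<\infty$. Its limit is therefore $0$. Letting $j\to\infty$ shows that $\Delta_k\to0$ almost surely.

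Let $\tau_K=\inf\{k:r_k>K\}$ for $K\ge1$, and $x_k=\E[r_k^\beta;\tau_K>k]$. On $\{\tau_K>k+1\}$ we have $\eta_k|G_k|\le2K$. Apply Lemma~\ref{L:drift} with $q=\beta$ and $B=2K$. For $r\le K$ we have $\br\ge r/K$, and Young's inequality gives $\eta^{\alpha-1}\br\le\eps r^\beta+C_\eps\eta^{\beta/2}$. Hence $x_{k+1}\le(1-c_K\eta_k)x_k+C_K\eta_k^{1+\beta/2}$ with $c_K>0$. Lemma~\ref{L:std}(iii) gives \eqref{mom}.

\emph{Case $\rho\le\rho_*$.} Let $q\in\{p,\beta\}$, fix a large $n$, and put $j=\lfloor n/2\rfloor$. For $j\le k\le n$ define
\[
B_k=1+\frac{c_1}q\sum_{i=k}^{n-1}\eta_i,\qquad V_k=1\wedge(r_k/B_k)^q,
\]
so that $V_n=\br_n^q$. We claim that, for $j\le k<n$,
\begin{equation}\label{cap}
\E_kV_{k+1}\le V_k+C\eta_k^{1+q/2}B_k^{-q}+C\one\{q=\beta\}\eta_k^\alpha\br_kB_k^{-\alpha}.
\end{equation}
This is trivial if $r_k\ge B_k$. Otherwise $\br_k\ge r_k/B_k$, and Bernoulli's inequality gives
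\[
r_k^q-c_1\eta_kr_k^{q-1}\br_k\le r_k^q(1-c_1\eta_k/B_k)\le r_k^q(B_{k+1}/B_k)^q.
\]
Then \eqref{cap} follows from Lemma~\ref{L:drift}, with $B=\infty$ if $q=p$ and $B=B_k$ if $q=\beta$. In the second case we also use $\PP_k(\eta_k|G_k|>B_k)\le C\eta_k^\alpha\br_kB_k^{-\alpha}$.

Next let $s\in(1,\alpha)$ with $s\le q$. Then $\rho(1+s/2)<1$, so Lemma~\ref{L:drift} gives $\E r_j^s\le Cn\eta_n^{1+s/2}$. Also $B_j\ge n\eta_n/C$, and $n\eta_n\ge\eta_n^{1/2-\alpha}/C$ because $\rho\le\rho_*$. Therefore
\[
\E V_j\le\E(r_j/B_j)^s\le C(n\eta_n)^{1-s}\eta_n^{s/2}\le C\eta_n^{(\alpha-1/2)(s-1)+s/2}.
\]
If $q=p$, take $s=p$. If $q=\beta$, take $s$ close to $\alpha$; at $s=\alpha$ the last exponent equals $\beta/2+(\alpha-1)^2$. In both cases $\E V_j\le C\eta_n^{q/2}$.

Finally, $\sum_{k=j}^{n-1}\eta_kB_k^{-a}\le C_a$ for every $a>1$. Summing \eqref{cap} with $q=p$ gives $\E\br_n^p\le C\eta_n^{p/2}$, and hence $\E\br_n\le C\sqrt{\eta_n}$, for all $n$. Inserting this in \eqref{cap} with $q=\beta$ and summing gives $\E\br_n^\beta\le C\eta_n^{\beta/2}$.
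\end{proof}
We often use \eqref{mom} in the following form. For deterministic weights $t_k\ge0$ and $0<s\le\beta$, we have $\sum t_k\br_k^s=O_\PP(\sum t_k\eta_k^{s/2})$, uniformly in the weights.

\subsection{Proof of Theorem~\ref{T1}}
Let $Z_n=\Delta_n/\sqrt{\eta_n}$. This sequence is tight by Lemma~\ref{L:mom}. Let $\lambda>0$ be the smallest eigenvalue of $H$. Fix $T>0$, and put $j=n-\lceil T/\eta_n\rceil$ and $\Phi_k=\prod_{i=k}^{n-1}(I-\eta_iH)$. Then $j/n\to1$. With $D_k=\xi_k-G_k$, so that $\E_kD_k=h(\Delta_k)$,
\[
\Delta_n=\Phi_j\Delta_j+\sum_{k=j}^{n-1}\eta_k\Phi_{k+1}\xi_k
-\sum_{k=j}^{n-1}\eta_k\Phi_{k+1}\big(h(\Delta_k)-H\Delta_k\big)
-\sum_{k=j}^{n-1}\eta_k\Phi_{k+1}(D_k-\E_kD_k).
\]
The first term has norm at most $Ce^{-\lambda T}\sqrt{\eta_n}|Z_j|$. The second term is independent of $\F_j$. Divided by $\sqrt{\eta_n}$, it converges by Lindeberg's theorem to the centred Gaussian law with covariance
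\[
\int_0^Te^{-tH}He^{-tH}dt=\tfrac12(I-e^{-2TH}).
\]
For the third term, Lemma~\ref{L:h} gives $|h(z)-Hz|\le C(1+|z|)[z]^\alpha$. Also $\max_{j\le k<n}|\Delta_k|\le|\Delta_j|+\sum_{k=j}^{n-1}\eta_k|X_k|=O_\PP(1)$. So this term is $O_\PP(\eta_n^{\alpha/2})=o_\PP(\sqrt{\eta_n})$. In the fourth term, insert the indicators $\one\{\tau_K>k\}$. By Lemma~\ref{L:std}(i), \eqref{lip} and \eqref{mom}, its $p$-th moment is then $O(\eta_n^{p-1+p/2})$. So it is also $o_\PP(\sqrt{\eta_n})$.

Letting $n\to\infty$ and then $T\to\infty$ gives $Z_n\Rightarrow W$. Because the second term is independent of $\F_j$, the same argument shows that
\begin{equation}\label{pair}
(Z_{\lceil sn\rceil},Z_{\lceil tn\rceil})\Rightarrow(W,W')\qquad(0<s<t\le1),
\end{equation}
where $W'$ is an independent copy of $W$.

Almost sure convergence for $\rho>\rho_*$ is part of Lemma~\ref{L:mom}. The converse uses the next two lemmas, which are also needed for Theorem~\ref{T2}.

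\begin{lemma}[Averaging]\label{L:avg}
Let $g_{n,k}:\R^d\to\mathbb C$ be measurable, with $|g_{n,k}(z)|\le C(k/n)^{-s}(1+[z]/\sqrt{\eta_k})$ for some $s\in[0,1)$. Suppose that for each $t\in(0,1]$ and $k=\lceil tn\rceil$ we have $g_{n,k}(\sqrt{\eta_k}\,w)\to g(t,w)$ locally uniformly in $w$, with $g(t,\cdot)$ continuous. Then
\[
\frac1n\sum_{k=1}^ng_{n,k}(\Delta_k)\to\int_0^1\E g(t,W)\,dt\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
Drop the terms with $k\le\delta n$. Multiply the others by a continuous cutoff in $Z_k$ that equals $1$ for $|Z_k|\le M$ and $0$ for $|Z_k|\ge2M$. By \eqref{mom}, for large $n$ this changes the average by at most $C_K(\delta^{1-s}+M^{1-\beta})$ in $L^1$ on $\{\tau_K=\infty\}$. The corresponding change in the limit is also small, since $|g(t,w)|\le Ct^{-s}(1+|w|)$.

The remaining terms are uniformly bounded. Write their average as an integral over $t\in[\delta,1]$, up to $O(1/n)$. By \eqref{pair} and bounded convergence, its mean converges to the truncated limit and its variance tends to $0$.
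\end{proof}

\begin{lemma}[Intensity of large jumps]\label{L:int}
Let $\rho\le\rho_*$ and $\gamma=\rho(\alpha+\frac12)$. Let $\varphi(t,y)$ be bounded and uniformly continuous on $[0,1]\times\R^d$, and zero for $|y|\le b$, where $b>0$. If $\rho=\rho_*$, assume also that $\varphi=0$ for $t\le1/2$. Then, in probability,
\[
\sum_{k=1}^n\E_k\,\varphi\Big(\frac kn,\frac{\eta_kG_k}{J_n}\Big)\to\int_0^1\!\!\int_\Pi\varphi(t,v)\,\Lambda(dv)\,t^{-\gamma}dt .
\]
\end{lemma}
\begin{proof}
Let $A=J_n/\eta_k$ and $g_{n,k}(z)=n\,\E\varphi(k/n,G(z)/A)$. We have $n\sqrt{\eta_k}A^{-\alpha}=(k/n)^{-\gamma}$ and $1/A\le C\sqrt{\eta_k}$. So \eqref{tail} gives the bound required in Lemma~\ref{L:avg}, with $s=\gamma$ if $\rho<\rho_*$ and $s=0$ if $\rho=\rho_*$. Lemma~\ref{L:wedge} with $\eps=\sqrt{\eta_k}$ gives $g(t,w)=t^{-\gamma}\int\varphi(t,\cdot)\,d\Lambda_w$. Now use $\E\Lambda_W=\Lambda$.
\end{proof}

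Let $\rho\le\rho_*$ and $b>0$. In Lemma~\ref{L:int}, choose $0\le\varphi\le\one\{t>1/2,|y|>b\}$ with a positive integral. Since $J_n\ge J_1$, the sum $\sum_{n/2<k\le n}\PP_k(\eta_k|G_k|>bJ_1)$ exceeds a positive constant with probability tending to one. Hence the full series diverges almost surely. By L\'evy's conditional Borel--Cantelli lemma, $|\theta_{k+1}-\theta_k|>bJ_1$ infinitely often. As $b$ is arbitrary, $\limsup|\theta_n|=\infty$ almost surely. \qed

\subsection{Proof of Theorem~\ref{T2}, cases (a)--(c)}
From now on $\rho\in(1/2,1)$ and $\rho\ne\rho_*$. The two lemmas of this subsection also cover case (d). Fix a smooth even function $\chi:\R^d\to[0,1]$ that equals $1$ on $\{|z|\le\kappa/2\}$ and has support in $\{|z|<\kappa\}$.

\begin{lemma}[Corrector]\label{L:cor}
For $\eta\in(0,1/2]$ there are maps $\Gamma_\eta:\R^d\to\R^d$ such that
\begin{gather}
|\Gamma_\eta(z)|+\eta|\partial_\eta\Gamma_\eta(z)|\le C[z],\qquad|\nabla\Gamma_\eta(z)-H^{-1}|\le C\br^{\alpha-1},\label{G1}\\
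\Big|\frac{\E\Gamma_\eta(z+\eta G(z))-\Gamma_\eta(z)}\eta+\chi(z)z\Big|\le C\big(\br^2+\br^\beta\log(1/\eta)\big).\label{G2}
\end{gather}
\end{lemma}
\begin{proof}
Let $R(z)=\chi(z)\big(\frac12(h(z)-h(-z))-Hz\big)$. By Lemma~\ref{L:h}, $R$ is odd, $\nabla R$ is bounded and $(\alpha-1)$-H\"older, and $\nabla R(0)=0$. Consider the Ornstein--Uhlenbeck generator $\mathcal L=-Hz\cdot\nabla+\frac\eta2\tr(H\nabla^2)$, acting coordinatewise. Its semigroup is
\[
P_tR(z)=\E R\big(e^{-tH}z+\sqrt\eta\,(I-e^{-2tH})^{1/2}W\big).
\]
Since $R$ is odd, $P_tR(0)=0$. Hence $|P_tR(z)|\le Ce^{-\lambda t}|z|$, and $U=\int_0^\infty P_tR\,dt$ is well defined, with $U(0)=0$. Differentiating under the integral shows that $\nabla U$ is bounded and $(\alpha-1)$-H\"older, uniformly in $\eta$, and that $|\nabla U(z)|\le Cr^{\alpha-1}$.

The Gaussian covariance in $P_t$ is comparable to $s^2I$, where $s^2=\eta(t\wedge1)$. The convolution of an $(\alpha-1)$-H\"older function with such a Gaussian density has derivatives of order $i\ge1$ bounded by $Cs^{\alpha-1-i}$. Applying this to $\nabla R$ gives
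\[
|\nabla^jP_tR|\le Ce^{-\lambda t}\big(\eta(t\wedge1)\big)^{(\alpha-j)/2}\qquad(j=2,3).
\]
By the heat equation, it also gives $|\partial_\eta\nabla P_tR|\le Ce^{-\lambda t}(t\wedge1)s^{\alpha-3}$. These bounds are integrable in $t$ because $\alpha>1$. Therefore
\begin{equation}\label{U}
|\nabla^jU|\le C\eta^{(\alpha-j)/2}\quad(j=2,3),\qquad|\partial_\eta U(z)|\le C\eta^{(\alpha-3)/2}|z|,
\end{equation}
and $\mathcal LU=\int_0^\infty\partial_tP_tR\,dt=-R$.

Define $\Gamma(z)=\Gamma_\eta(z)=\chi(z)H^{-1}(z-U(z))$. Then \eqref{G1} holds. Moreover $\nabla\Gamma$ is bounded and $(\alpha-1)$-H\"older, uniformly in $\eta$, and $\nabla^2\Gamma,\nabla^3\Gamma$ obey the bounds in \eqref{U}.

Let $Q(y)=\Gamma(z+y)-\Gamma(z)-\nabla\Gamma(z)y$, $G=G(z)$ and $t=\eta^{-1/2}$. By \eqref{tail}, $\E[|G|^3;|G|\le t]\le C\br t^{3-\alpha}$. The error in \eqref{cov} is at most $C\br t^{2-\alpha}$. A third-order Taylor expansion thus gives
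\[
\Big|\E[Q(\eta G);|G|\le t]-\frac{\eta^2}2\tr(H\nabla^2\Gamma(z))\Big|
\le C\br\big(\eta^{(\alpha+2)/2}t^{2-\alpha}+\eta^{(\alpha+3)/2}t^{3-\alpha}\big)\le C\eta^\alpha\br.
\]
Also $|Q(y)|\le C(|y|^\alpha\wedge|y|)$, so \eqref{tail2} gives $\E[|Q(\eta G)|;|G|>t]\le C\eta^\alpha\br\log(1/\eta)$. Since $\eta^{\alpha-1}\br\le\br^\beta$, we obtain
\[
\frac{\E\Gamma(z+\eta G)-\Gamma(z)}\eta=-\nabla\Gamma(z)h(z)+\frac\eta2\tr(H\nabla^2\Gamma(z))+O\big(\br^\beta\log(1/\eta)\big).
\]
For $|z|\ge\kappa/2$, the first two terms on the right and $\chi(z)z$ are all $O(1)=O(\br^2)$. For $|z|<\kappa/2$, the equation $\mathcal LU=-R$ shows that these two terms add up to
\[
-z-\tfrac12H^{-1}\big(h(z)+h(-z)\big)+H^{-1}\nabla U(z)\big(h(z)-Hz\big).
\]
By Lemma~\ref{L:h} this is $-z+O(|z|^2+r^{\alpha-1}|z|^\alpha)$, which proves \eqref{G2}.
\end{proof}

Let $b_n=\sqrt n$ in cases (a) and (b), $b_n=a_n$ in case (c), and $b_n=J_na_n$ in case (d). Put $\omega_{n,k}=b_n^{-2}+\br_kb_n^{-\alpha}$. By \eqref{tail} and \eqref{cov}, for large $n$ and $M\ge1$,
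\begin{equation}\label{om1}
\E_km(|G_k|/b_n)\le C\omega_{n,k},\qquad\E_k\big[m(|G_k|/b_n);|G_k|>Mb_n\big]\le CM^{1-\alpha}\omega_{n,k}.
\end{equation}
By \eqref{mom}, uniformly in $\delta\in(0,1]$,
\begin{equation}\label{om2}
\sum_{k\le\delta n}\omega_{n,k}=O_\PP\Big(\sqrt\delta\,\big(n/b_n^2+(a_n/b_n)^\alpha\big)\Big).
\end{equation}
The factor $n/b_n^2+(a_n/b_n)^\alpha$ is bounded in cases (a)--(c), and tends to $0$ in case (d).

\begin{lemma}[Reduction]\label{L:red}
Let $M_n=\sum_{k\le n}(G_k+h(\Delta_k))$. In cases (a)--(c),
\[
\sum_{k\le n}\Delta_k=H^{-1}M_n+o_\PP(b_n).
\]
In case (d), $\sum_{k\le n}\chi(\Delta_k)\Delta_k=o_\PP(b_n)$.
\end{lemma}
\begin{proof}
Finitely many terms do not matter, so all sums run over $k_0\le k\le n$. Put $\zeta_k=\eta_k^{-1}(\Gamma_{\eta_k}(\Delta_{k+1})-\Gamma_{\eta_k}(\Delta_k))$. By \eqref{G2},
\begin{equation}\label{dec}
\sum\chi(\Delta_k)\Delta_k=\sum(\zeta_k-\E_k\zeta_k)-\sum\zeta_k+O\Big(\log n\sum(\br_k^2+\br_k^\beta)\Big).
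\end{equation}
Summation by parts and \eqref{G1} give
\[
\Big|\sum\zeta_k\Big|\le C\Big(1+\frac{\br_{n+1}}{\eta_n}+\sum\frac{\br_k}{k\eta_k}\Big)=O_\PP(\eta_n^{-1/2})=o_\PP(\sqrt n).
\]
If $\alpha\ge3/2$, then $\beta\ge2$, and the last term of \eqref{dec} is $O_\PP(n\eta_n\log n)=o_\PP(\sqrt n)$. If $\alpha<3/2$, it is
\[
O_\PP(n\eta_n^{\alpha-1/2}\log n)=O_\PP(J_n^{\alpha-1}a_n\log n).
\]
This is $o_\PP(a_n)$ when $J_n\to0$, and $o_\PP(J_na_n)$ when $J_n\to\infty$. So it is $o_\PP(b_n)$ in every case.

It remains to treat the martingale in \eqref{dec}. By \eqref{G1}, $|\zeta_k|\le C|G_k|$. In case (d) the claim now follows from \eqref{om1}, \eqref{om2} and Lemma~\ref{L:std}(v).

In cases (a)--(c), put $\zeta_k'=\zeta_k-H^{-1}G_k$. By \eqref{G1},
\[
|\zeta_k'|\le C|G_k|\big(1\wedge(r_k+\eta_k|G_k|)\big)^{\alpha-1}.
\]
Split according to whether $k\le\delta n$ and whether $|G_k|>Mb_n$. Then \eqref{om1} gives
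\[
\sum\E_km(|\zeta_k'|/b_n)\le C\sum_{k\le\delta n}\omega_{n,k}
+C\Big(M^{1-\alpha}+\max_{\delta n<k\le n}(r_k+M\eta_kb_n)^{\alpha-1}\Big)\sum\omega_{n,k}.
\]
The maximum tends to $0$ almost surely, since $r_k\to0$ and $\eta_nb_n\to0$. Let $n\to\infty$, then $\delta\to0$ and $M\to\infty$. By \eqref{om2} and Lemma~\ref{L:std}(v), $\sum(\zeta_k'-\E_k\zeta_k')=o_\PP(b_n)$. Finally, $\chi(\Delta_k)=1$ for all large $k$, almost surely.
\end{proof}

We now find the limit of $M_n/b_n$ in cases (a)--(c). Let $A_1=\lim n/b_n^2$ and $A_2=\lim(a_n/b_n)^\alpha$. The pair $(A_1,A_2)$ equals $(1,0)$ in case (a), $(1,\sqrt c)$ in case (b), and $(0,1)$ in case (c).

Fix $u\in\R^d$ and put $\varphi(y)=e^{iu\cdot y}-1-iu\cdot y$, so that $|\varphi(y)|\le Cm(|y|)$. Since $\E_kG_k=-h(\Delta_k)$ and $|h(\Delta_k)|\le C\br_k$,
\[
c_{n,k}:=\E_ke^{iu\cdot(G_k+h(\Delta_k))/b_n}-1=\E_k\varphi(G_k/b_n)+O\big(\omega_{n,k}/b_n+\br_k/b_n^2\big).
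\]
The error terms sum to $o_\PP(1)$. Also $|c_{n,k}|\le C\omega_{n,k}$ and $\max_k\omega_{n,k}\to0$, so $\sum_k|c_{n,k}|^2\to0$ in probability.

Using a continuous cutoff, write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\varphi$ on $\{|y|\le\delta\}$, $\varphi_1=0$ on $\{|y|\ge2\delta\}$, and $|\varphi_1|\le|\varphi|$. Then
\[
\varphi_1(y)=-\tfrac12(u\cdot y)^2\one\{|y|\le\delta\}+O\big(\delta|y|^2\one\{|y|\le\delta\}+\delta^2\one\{|y|>\delta\}\big).
\]
So \eqref{tail} and \eqref{cov}, with $t=\delta b_n$, give
\[
\sum_{k\le n}\E_k\varphi_1(G_k/b_n)=-\frac n{2b_n^2}\,u\cdot Hu+O\Big(\delta+\delta^{1-\alpha}nb_n^{-1-\alpha}+\delta^{2-\alpha}\sum_{k\le n}\omega_{n,k}\Big),
\]
and $nb_n^{-1-\alpha}\to0$.

For $\varphi_2$, apply Lemma~\ref{L:avg} to $g_{n,k}(z)=n\,\E\varphi_2(G(z)/b_n)$. We have $b_n\sqrt{\eta_n}\to\infty$ and $n\sqrt{\eta_k}\,b_n^{-\alpha}=(a_n/b_n)^\alpha(k/n)^{-\rho/2}$. So \eqref{tail} gives the required bound with $s=\rho/2$, and Lemma~\ref{L:wedge} gives $g(t,w)=A_2t^{-\rho/2}\int\varphi_2\,d\Lambda_w$.

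Let $n\to\infty$ and then $\delta\to0$, and use the symmetry of $\Lambda$. We obtain
\[
\sum_{k\le n}c_{n,k}\to-\frac{A_1}2\,u\cdot Hu+\frac{A_2}{1-\rho/2}\int_\Pi\big(\cos(u\cdot v)-1\big)\Lambda(dv)
\]
in probability. Lemma~\ref{L:std}(iv) and Lemma~\ref{L:red} now give (a), (b) and (c). \qed

\subsection{Proof of Theorem~\ref{T2}, case (d)}
Write $J=J_n\to\infty$, so that $b_n=Ja_n=J^2/\eta_n$. Here $\gamma=\rho(\alpha+\frac12)<1$, and $\sum_{k\le n}\eta_k^{\alpha+1/2}\le CJ^\alpha$. By Lemma~\ref{L:red} it suffices to show that
\[
b_n^{-1}\sum_{k\le n}(1-\chi(\Delta_k))\Delta_k\Rightarrow S'.
\]

\paragraph*{Step 1: The large jumps}
Let $g$ be continuous with compact support in $[0,1]\times([-\infty,\infty]^d\setminus\{0\})$. Apply Lemma~\ref{L:int} to $e^{ig}-1$ and to its modulus. Note also that $\max_k\PP_k(\eta_k|G_k|>bJ)\to0$ for every $b>0$. Lemma~\ref{L:std}(iv) then shows that the point process with points $(k/n,\eta_kG_k/J)$, $k\le n$, converges weakly to a Poisson process $\mathcal P$ with intensity $t^{-\gamma}dt\,\Lambda(dv)$.

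Fix $\eps>0$. Let $k_1<k_2<\cdots$ be the indices $k\le n$ with $\eta_k|G_k|>\eps J$, and put $v_i=\eta_{k_i}G_{k_i}/J$. The finite collection $(k_i/n,v_i)$ converges in law to the points of $\mathcal P$ with $|v|>\eps$. The times of these points are distinct and lie in $(0,1)$. Define the windows
\[
\mathcal W_i=\{k_i+1,\dots,k_i+l_i\},\qquad l_i=\lceil|G_{k_i}|/c_*\rceil .
\]
We have $l_i=O_\PP(a_n)$ and $a_n=o(n)$. So with probability tending to one, the windows are disjoint and lie in $[k_0,n-1]$. Moreover $\eta_k/\eta_{k_i}\to1$ in probability, uniformly for $k\in\mathcal W_i$.

By \eqref{mom}, the expected number of $i$ with $|\Delta_{k_i}|>1$ is at most
\[
C\sum_{k\le n}\PP(|\Delta_k|>1)\Big(\frac{\eta_k}{\eps J}\Big)^\alpha\le\frac C{(\eps J)^\alpha}\sum_{k\le n}\eta_k^{\alpha+1/2}\eta_k^{\alpha-1}\to0 .
\]
Hence $\Delta_{k_i+1}/J=v_i+o_\PP(1)$.

\paragraph*{Step 2: Inside the windows}
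Fix $i$. Let $z(s)$, $0\le s\le T_i$, be the step function that takes the values $\Delta_k/J$, $k\in\mathcal W_i$, in order, each for a time $\eta_k/J$. Set $z(T_i)=\Delta_{k_i+l_i+1}/J$. Then $T_i=|v_i|/c_*+o_\PP(1)$. Put
\[
y(s)=v_i-\int_0^sh(Jz(s'))\,ds'.
\]
The time $k_i+1$ is a stopping time. Consider the martingale $\sum\eta_k(G_k+h(\Delta_k))/J$ started there and run for $\lceil La_n\rceil$ steps, with $L$ fixed. On $\{k_i\ge\delta n\}$, Lemma~\ref{L:std}(i) bounds the $p$-th moment of its maximum by $C_{\delta,L}\,a_n^{1-p}\to0$. With Step 1, this gives $e_n:=\sup_{s\le T_i}|z(s)-y(s)|=o_\PP(1)$.

The convex function $\ell_J(z)=\ell(\ts+Jz)/J$ has gradient $h(Jz)$. Since $|\ell-\ell_\infty|\le\log2$ and $\ell_\infty$ is Lipschitz, $|\ell_J-\ell_\infty|\le C/J$. Write $\Psi_s=\Psi_s(v_i)$. For almost every $s$, including after absorption at $0$, the vector $-\dot\Psi_s$ is a subgradient of $\ell_\infty$ at $\Psi_s$. The two convexity inequalities give
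\[
\big(h(Jz(s))+\dot\Psi_s\big)\cdot(z(s)-\Psi_s)\ge(\ell_J-\ell_\infty)(z(s))-(\ell_J-\ell_\infty)(\Psi_s)\ge-C/J .
\]
As $h$ and $\dot\Psi$ are bounded, it follows that $\frac d{ds}|y(s)-\Psi_s|^2\le C(J^{-1}+e_n)$. Therefore $\sup_{s\le T_i}|z(s)-\Psi_s|=o_\PP(1)$. The flow vanishes from time $|v_i|/c_*$ on, and $\sum_{k\in\mathcal W_i}\chi(\Delta_k)\Delta_k=O_\PP(a_n)=o_\PP(b_n)$. We conclude that
\begin{equation}\label{win}
\Delta_{k_i+l_i+1}=o_\PP(J),\qquad
b_n^{-1}\sum_{k\in\mathcal W_i}(1-\chi(\Delta_k))\Delta_k=(k_i/n)^\rho F(v_i)+o_\PP(1).
\end{equation}

\paragraph*{Step 3: Outside the windows}
Let $I_k=1$ if $k\ge k_0$ and $k$ lies in no window, and $I_k=0$ otherwise. This variable is $\F_k$-measurable. Define
\[
E_k=I_k(1-I_{k-1})r_k^2,\qquad \tau=\inf\Big\{k:\sum_{j\le k}E_j>\eps^{2-\alpha}J^2\Big\},\qquad V_k=\one\{\tau>k\}I_kr_k^2 .
\]
The variable $E_k$ can be nonzero only at $k_0$ and just after a window. So \eqref{win} gives $\PP(\tau\le n)\to0$. For $k\le n$, a jump larger than $\eps J$ at time $k$ forces $I_{k+1}=0$. Hence
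\[
V_{k+1}\le\one\{\tau>k\}I_k\Big(\eta_k+\big|\Delta_k+\eta_kG_k\one\{\eta_k|G_k|\le\eps J\}\big|^2\Big)+\one\{\tau>k+1\}E_{k+1}.
\]
Apply Lemma~\ref{L:drift} with $q=2$ and $B=\eps J$, and sum over $k$, starting from $V_{k_0-1}=0$. For large $n$,
\[
c_1\E\sum_{k\le n}\one\{\tau>k\}I_k\eta_kr_k\br_k
\le\eps^{2-\alpha}J^2+C\sum_{k\le n}\eta_k^2+C(\eps J)^{2-\alpha}\sum_{k\le n}\eta_k^\alpha\E\br_k\le C\eps^{2-\alpha}J^2,
\]
with $C$ independent of $\eps$. Now $|(1-\chi(\Delta_k))\Delta_k|\le Cr_k\br_k$ and $\eta_k\ge\eta_n$. So for every $\delta>0$,
\begin{equation}\label{out}
\limsup_n\PP\Big(\Big|\sum_{k\le n}I_k(1-\chi(\Delta_k))\Delta_k\Big|>\delta b_n\Big)\le C\eps^{2-\alpha}/\delta .
\end{equation}

\paragraph*{Step 4: The limit}
By Step 1 and \eqref{win}, the total contribution of the windows converges in law to the sum of $t^\rho F(v)$ over the points $(t,v)$ of $\mathcal P$ with $|v|>\eps$. Since $|F(v)|\le C|v|^2$ and $\int(1\wedge|v|^2)\Lambda(dv)<\infty$, the sum over all points converges absolutely, almost surely. Letting $\eps\to0$ and using \eqref{out}, we obtain the limit
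\[
\sum_{(t,v)\in\mathcal P}t^\rho F(v)=\sum_{(t,v)\in\mathcal P}F(t^{\rho/2}v).
\]
The points $t^{\rho/2}v$ form a Poisson process with intensity
\[
\Big(\int_0^1t^{-\gamma+\rho\alpha/2}dt\Big)\Lambda=\frac{\Lambda}{1-\rho(1+\alpha)/2}.
\]
By Campbell's formula, the limit has the law of $S'$. \qed

\subsection{Proof of Proposition~\ref{P}}
The measure $\Lambda$ is symmetric, homogeneous of order $-\alpha$, and has a positive density on $\Pi\setminus\{0\}$. This gives the claims about $S$. Together with $F(sv)=s^2F(v)$, it shows that $S'$ is strictly $\alpha/2$-stable. Since $F$ is continuous, it remains to find one $v\in\Pi$ with $F(v)\ne0$.

Let $v$ minimize $\ell_\infty$ over the unit sphere of $\Pi$. If $\nabla\ell_\infty(v)$ is parallel to $v$, the flow moves along the segment from $v$ to $0$, and $F(v)\neq0$. Otherwise, note that before absorption
\[
\frac d{dt}\frac{\ell_\infty(\Psi_t)}{|\Psi_t|}
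=-\frac{|\nabla\ell_\infty(\Psi_t)|^2|\Psi_t|^2-(\nabla\ell_\infty(\Psi_t)\cdot\Psi_t)^2}{|\Psi_t|^3}\le0,
\]
with strict inequality at $t=0$. So for $t>0$ the ratio is smaller than its minimum over $\Pi\setminus\{0\}$, and the flow cannot meet $\Pi$ again before it reaches $0$. It therefore stays in one open half-space bounded by $\Pi$, and $\ts\cdot F(v)\ne0$. \qed

\section{Conclusion}\label{sec:concl}
In logistic regression with infinite-variance covariates, the noise at the optimum determines the limit law of the final iterate, but need not determine that of the average. The Gaussian fluctuations of the iterate keep open a thin wedge of misclassified covariates. Depending on the step size, the rare large covariates in this wedge are negligible, produce an $\alpha$-stable limit, or start excursions that produce an $\alpha/2$-stable limit.

We have not determined the limit of the average at $\rho=\rho_*$ or for $\rho\le1/2$. Our assumption also excludes nontrivial slowly varying factors in the tail, and angular measures without a density, such as those arising from independent heavy-tailed coordinates. For $\alpha\le1$ the Fisher information is infinite along the decision hyperplane, and even the final iterate needs a different analysis.

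\end{document}
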